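# A Sample Compression Approach to the Limits of Similarity-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many points a similarity function must compare at once in order to suffice for learning. Every class of VC dimension $d$ can be learned at the optimal rate from one finite-valued similarity function of $d+1$ arguments. Our main result is that $d$ arguments do not suffice, even for half-spaces: whatever the similarity, its finite precision, the sample size and the algorithm, the worst-case risk is at least $1/2$. In particular, no pairwise similarity of finite precision makes linear classification in the plane learnable. For $B$-bit inputs, we also determine how many bits a predictor must exchange with sample-compressed classifiers of size $l$. The answer is $\Theta(1)$ for $l\ge d$, $\Theta(\log B)$ for $l=d-1$, and $\Theta(B)$ for $l\le d/2-1$.

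## 1. Introduction

Many learning algorithms see their inputs only through a similarity function (Chen et al., 2009). Germain et al. (2011) gave risk bounds for which this function need be neither symmetric nor positive semi-definite. They viewed the support vector machine as a majority vote of sample-compressed classifiers, each built from one training example, and suggested using larger compression sequences. This raises two questions. Does the freedom to choose any similarity allow us to learn everything that is learnable? If not, how large must the compression sequences be?

The known limitations concern linear predictors in a fixed feature space. Most VC classes have no large-margin embedding (Ben-David et al., 2002), nor do low-dimensional half-spaces (Hatami et al., 2020; Ahmed et al., 2024). Ashlagi et al. (2026) give a related result for Banach spaces. Such results do not carry over to similarities. Thresholds on the line have no large-margin kernel, yet the one-bit similarity $I(x>x')$ suffices to learn them. For a fixed and sufficiently spread input distribution, every finite class has a good similarity (Balcan et al., 2008). Moreover, a learner may process the similarities nonlinearly. We know of no earlier result that rules out all similarities and all learners.

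We answer both questions. Some restriction on precision is unavoidable, since one real number can encode an entire input. We require only that the precision be finite, and we obtain as corollaries the cases of continuous learners and of learners that rank exact values. We show that similarities of $d+1$ arguments suffice for every class of VC dimension $d$. For half-spaces of that dimension, similarities of $d$ arguments do no better than guessing in the worst case, even if the learner is told the target, the distribution and the training inputs. We also show that, in dimension four, pairwise similarities must supply as many bits as the test input itself contains, up to a constant factor.

The closest earlier results are the following.

- Balko et al. (2017) proved that no finite-valued function of pairs determines the orientation of every planar triple from its values on that triple. That statement concerns exact recovery from three points. A learner may err, and may use any number of additional points.
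- Feldman & Ghazi (2017) proved a hierarchy for $k$-wise statistical queries. Their model restricts access to the training data and leaves the final classifier unrestricted.
- With empty compression sequences, our lower bounds reduce to known communication bounds for integer comparison (Viola, 2015) and for half-planes (Ahmed et al., 2024).

Our proof uses the Cauchy–Schwarz doubling argument of Babai et al. (1992) and the method of Durcik et al. (2019) for the simplex Hilbert transform. The new step is an induction that moves the training points away from the target without the similarities noticing.

## 2. Learning from Similarities

Let $\mathcal X$ be a countable input space and $\mathcal H$ a class of functions from $\mathcal X$ to $\{-1,+1\}$. A distribution $D$ on examples $(x,y)$ is *realizable* if $y=h(x)$ almost surely for some $h\in\mathcal H$. The learner receives $S=\langle(x_1,y_1),\dots,(x_m,y_m)\rangle\sim D^m$. Its *expected risk* is the probability that it misclassifies an independent test example $(x,y)\sim D$. Its *worst-case risk* is the supremum of this quantity over realizable $D$. We write $I(\cdot)$ for an indicator and put $\mathrm{sgn}(0)=-1$.

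**Similarities.** A similarity of *arity* $r$ and *precision* $b$ is any function $k:\mathcal X^r\to\{0,1\}^b$. A learner *uses only $k$* if its prediction is a possibly randomized function of the training labels and of the values of $k$ on all $r$-tuples formed from $x_1,\dots,x_m,x$. There is no limit on computation.

**Half-spaces.** For $a=(a_0,\dots,a_{d-1})\in\mathbb R^d$ and $x=(x^1,\dots,x^d)$, let

$$h_a(x)\stackrel{\rm def}{=}\mathrm{sgn}\Big(x^d-a_0-\sum_{j=1}^{d-1}a_jx^j\Big).$$

Let $\mathcal H_d$ be the class of these functions on $\mathbb Z^d$. Its VC dimension is $d$. Lower bounds for $\mathcal H_d$ also hold for the class of all half-spaces of $\mathbb R^d$.

The positive result is a short consequence of the work of Haussler et al. (1994). We prove it in Section 2.3.

**Theorem 1.** *For any class of VC dimension $d$, there is a similarity $k$ of arity $d+1$ and precision $d+1$, and a learner using only $k$, whose worst-case risk is at most $d/(m+1)$ for every $m$.*

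Our main result shows that this arity cannot be lowered.

**Theorem 2.** *For any $d\ge1$, any $m$, any $b$, and any similarity $k$ of arity $d$ and precision $b$, every learner using only $k$ has worst-case risk at least $1/2$ on $\mathcal H_d$.*

Each additional argument therefore makes new classes learnable. We derive Theorem 2 from a quantitative bound for a more general kind of predictor.

### 2.1. The Case of Adaptive Predictors

As in Germain et al. (2011), a sample-compressed classifier, or *sc-classifier*, is obtained by applying a reconstruction function $\mathcal R$ to the subsequence $S_{\mathbf i}$ of $S$ with index vector $\mathbf i$. We let a predictor consult such classifiers adaptively.

**Definition 3.** *An* sc-tree *of compression size $l$ and depth $q$ is a binary tree of depth at most $q$, with labeled leaves and two kinds of internal nodes.*

- *A* query node *carries a vector $\mathbf i$ of at most $l$ indices and its own reconstruction function $\mathcal R$. It branches on $\mathcal R(S_{\mathbf i})(x)$.*
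- *A* message node *branches on an arbitrary function of $S$. It does not see $x$.*

*The tree may be drawn from a prior that is independent of the data.*

The path leading to a query node plays the role of the message supplied to that node.

**Remark 4.** *A learner using only a similarity of arity $l+1$ and precision $b$ is an sc-tree of compression size $l$ and depth $b(l+1)(m+1)^l+1$. The tree queries every bit of $k$ on every tuple containing $x$, and a final message node computes the prediction. The learner's random bits are drawn with the tree.*

Let $\mathcal X_B=\{-2^B,\dots,2^B\}^d$. From now on, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

**Theorem 5.** *For any $d,B\ge1$, there is a random distribution $D$, with inputs in $\mathcal X_B$ and realizable by $\mathcal H_d$, with the following property. For any $m$, any sc-tree of compression size $l$ and depth $q\ge1$ has expected risk, averaged over $D$, at least*

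$$\frac12-C^qB^{-c}\quad\text{if } l\le d-1,\qquad\qquad \frac12-C^qe^{-cB}\quad\text{if } 2(l+1)\le d .$$

*This remains true if the message nodes also know $D$ and the target.*

Theorem 2 follows from Remark 4 by letting $B\to\infty$.

*Proof.* The examples will lie very close to a random hyperplane, and three obstacles arise. First, $d$ such points locate the hyperplane approximately, so a similarity of arity $d$ can be tuned to any prescribed distance from it. Claim 1 will show that it cannot be tuned to most distances at once. Second, conditioning on the training points removes almost all the randomness of the target. Claim 2 treats the case where these points are far enough from the hyperplane to leave some randomness. Third, the actual training points are as close as the test point, and there may be many of them. Claim 3 moves them away one at a time.

**The hard distributions.** Put $r=l+1$, $J=B/10$ and $P_a(t)=\sum_{j<d}a_jt^j$. Draw $a\sim N(0,I_d)$ and, independently, $\theta$ uniformly in $[J,2J]$. An example from $D_{a,\theta}$ is

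$$x=\big(t,\ t^2,\ \dots,\ t^{d-1},\ P_a(t)+e^{-\theta}g\big),\qquad y=\mathrm{sgn}(g)=h_a(x), \tag{1}$$

where $t$ is uniform in $[0,1]$ and $g$ is independent of $t$ with density $\frac12|g|e^{-g^2/2}$. This density is $\sqrt{\pi/2}\,|g|$ times the standard normal density. We identify $x$ with the pair $(t,z)$, where $z$ is its last coordinate. We round to $\mathcal X_B$ at the end of the proof.

**Systems.** Let $0\le i\le r$ and $n\ge1$. A *system of level $i$* has $i$ disjoint pairs of vertices called *anchors*, and at most $n$ other vertices called *free*. It is given by a function $F$ of one point $(t_u,z_u)$ for each vertex $u$. This function is a finite product of measurable factors with values in $[-1,1]$. Each factor involves at most one anchor from each pair and at most $r-i$ free vertices.

Given a *scale* $\theta_u$ for each vertex, we evaluate $F$ at

$$z_u=P_a(t_u)+e^{-\theta_u}g_u .$$

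Here $a\sim N(0,I_d)$, the $t_u$ are uniform in $[0,1]$, the $g_u$ are standard normal, and all are independent.

Let $\psi$ be one of the Hermite polynomials $H_1(g)=g$ and $H_2(g)=g^2-1$. For a free vertex $v$, define

$$\mathrm{bias}(F,v,\psi)\stackrel{\rm def}{=}\Big(\mathbf E\Big[\big(\mathop{\mathbf E}_{t_v,g_v}\psi(g_v)F\big)^2\Big]\Big)^{1/2}.$$

The bias is at most $\sqrt2$. It is zero at level $r$, because then no factor involves $v$.

For $i<r$, form a new system $F^v$ as follows. Discard the factors that do not involve $v$. Replace $v$ by two copies $v',v''$ of the same scale, and multiply the two resulting copies of the remaining factors. With $(v',v'')$ as a new pair of anchors, $F^v$ has level $i+1$. Bounding the discarded factors by $1$ and expanding the square gives

$$\mathrm{bias}(F,v,\psi)^2\ \le\ \Gamma\stackrel{\rm def}{=}\mathbf E\big[\psi(g_{v'})\psi(g_{v''})F^v\big]. \tag{2}$$

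Note that $|\Gamma|\le2$.

Let $w$ be a free vertex of $F^v$. The derivative with respect to $\theta_w$ of the log-density of $e^{-\theta_w}g_w$ is $-H_2(g_w)$. The Cauchy–Schwarz inequality therefore gives

$$\Big|\frac{\partial\Gamma}{\partial\theta_w}\Big|=\Big|\mathbf E\big[\psi(g_{v'})\psi(g_{v''})H_2(g_w)F^v\big]\Big|\ \le\ 2\,\mathrm{bias}(F^v,w,H_2). \tag{3}$$

The first claim is a variant, for bounded functions and vector shifts, of the cancellation estimate of Durcik et al. (2019), which sharpened results of Tao (2016) and Zorin-Kranich (2017). The proof follows the method of Durcik et al. For a multi-index $\kappa$, let $H_\kappa$ denote the corresponding product of Hermite polynomials.

**Claim 1.** Let $F_1,\dots,F_N:\mathbb R^d\to[-1,1]$ be measurable and $\mathbb Z^d$-periodic, and let $V_1,\dots,V_N:\mathbb R^p\to\mathbb R^d$ be linear. With $U$ uniform in $[0,1)^d$, put

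$$\Phi(u)=\mathop{\mathbf E}_U\prod_{i=1}^NF_i(U+V_iu).$$

If $g$ is standard normal in $\mathbb R^p$, $1\le|\kappa|\le4$ and $L\ge1$, then

$$\frac1L\int_0^L\Big|\mathop{\mathbf E}_gH_\kappa(g)\,\Phi(e^{-\beta}g)\Big|\,d\beta\ \le\ C_{N,p}\,L^{-2^{-N}},$$

where $C_{N,p}$ depends only on $N$ and $p$.

*Proof of Claim 1.* Mollifying the $F_i$ approximates $\Phi$ uniformly, so we may assume that they are smooth. We repeatedly use Gaussian integration by parts:

$$\mathbf E\,H_\kappa(g)f(\sigma g)=\sigma^{|\kappa|}\,\mathbf E\,(\partial^\kappa f)(\sigma g). \tag{4}$$

For $\xi=(\xi_1,\dots,\xi_N)\in(\mathbb R^p)^N$, put

$$G_i(\xi)=F_i\Big(U+\sum_{j=1}^N(V_i-V_j)\xi_j\Big).$$

This function does not depend on $\xi_i$. For $0\le k\le N-1$, take two copies $\xi_j^0,\xi_j^1$ of each variable with $j\le k$, and one copy of the others. Define

$$A_k=\mathop{\mathbf E}_U\prod_{\omega\in\{0,1\}^k}\ \prod_{i>k}G_i\big(\xi_1^{\omega_1},\dots,\xi_k^{\omega_k},\xi_{k+1},\dots,\xi_N\big).$$

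Translating $U$ shows that $A_0=\Phi(\xi_1+\dots+\xi_N)$.

Let $\langle\cdot\rangle$ denote expectation when all copies are independent $N(0,\tau I_p)$, where $N\tau=e^{-2\beta}$. Write $\partial$ for differentiation with respect to $\xi_N$, and $\mathbf E_\beta$ for the average over $[0,L]$. Set

$$\epsilon_k=\max_{1\le|\kappa|\le4}\ \mathbf E_\beta\ \tau^{|\kappa|/2}\big|\langle\partial^\kappa A_k\rangle\big| .$$

By (4), the quantity in the claim is at most $N^2\epsilon_0$. Also $\epsilon_{N-1}=0$, since $A_{N-1}$ does not depend on $\xi_N$.

Suppose that we add a vector $u$ to every copy of $\xi_j$ and subtract it from $\xi_N$. The argument of every factor changes by the same vector $(V_N-V_j)u$, so $A_k$ is unchanged. Hence, as operators acting on $A_k$ and its derivatives,

$$\nabla_{\xi_j^0}+\nabla_{\xi_j^1}=\nabla_{\xi_N}\quad(j\le k),\qquad\qquad\nabla_{\xi_j}=\nabla_{\xi_N}\quad(j>k). \tag{5}$$

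For $j\le k$, let $W_{k,j}=\tau\langle\nabla_{\xi_j^0}\cdot\nabla_{\xi_j^1}A_k\rangle$. Given $U$ and the other variables, the product defining $A_k$ has the form $f(\xi_j^0)f(\xi_j^1)$. Each of the $p$ terms of $W_{k,j}$ is thus an expected square, and is nonnegative.

The heat equation and (5) give

$$\frac{d}{d\beta}\langle A_k\rangle=-\tau\langle\Delta A_k\rangle=-N\tau\langle\Delta_{\xi_N}A_k\rangle+2\sum_{j\le k}W_{k,j},$$

where $\Delta$ is the Laplacian in all the variables. Since $|A_k|\le1$, averaging over $\beta$ yields, for $k\ge1$,

$$\mathbf E_\beta W_{k,k}\le \frac1L+Np\,\epsilon_k . \tag{6}$$

Now let $k\le N-2$. By (5), we may take one of the derivatives in $\partial^\kappa A_k$ with respect to $\xi_{k+1}$, leaving $\partial^{\kappa'}$ on $\xi_N$ with $|\kappa'|\le3$. Use (4) to turn these derivatives into Hermite weights, and integrate over $\xi_{k+1}$ first. Neither the weight $H_{\kappa'}(\xi_N/\sqrt\tau)$ nor the factors $G_{k+1}$ depend on this variable.

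Apply the Cauchy–Schwarz inequality in $U$ and the remaining variables, bounding the factors $G_{k+1}$ by $1$. The expected square of the inner integral is one of the $p$ terms of $W_{k+1,k+1}$. Since $\mathbf EH_{\kappa'}^2\le6$, we obtain

$$\tau^{|\kappa|}\langle\partial^\kappa A_k\rangle^2\le6\,W_{k+1,k+1}.$$

With (6), this gives $\epsilon_k^2\le6(1/L+Np\,\epsilon_{k+1})$. The claim follows by downward induction from $\epsilon_{N-1}=0$.

**Claim 2.** Assume $r\le d$, and let $s\ge0$ and $L\ge1$. Fix a number $\alpha_u\ge L$ for each anchor $u$ of $F^v$. Let $\Gamma(s,\beta)$ be the value of $\Gamma$ when every free vertex has scale $s$ and each anchor $u$ has scale $s+\alpha_u+\beta$. Then

$$\frac1L\int_0^L|\Gamma(s,\beta)|\,d\beta\le CnL^{-c}.$$

If $2r\le d$, then also $|\Gamma(s,0)|\le Cne^{-cL}$.

*Proof of Claim 2.* Condition on all the $t_u$ and on the $z_w$ of the free vertices. The law of these variables does not depend on $\beta$. The vector $g$ of the anchors' normal variables remains standard normal and independent of $a$.

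The conditional law of $a$ is Gaussian, with inverse covariance

$$I+e^{2s}\sum_{w\text{ free}}\phi(t_w)\phi(t_w)^{\top}\ \preceq\ (1+nd)\,e^{2s}I,\qquad \phi(t)=(1,t,\dots,t^{d-1}).$$

Translating $a$ by a vector of norm $\delta$ therefore changes its law by at most $C\sqrt n\,e^s\delta$ in total variation.

Except with probability $Ce^{-L/(4d)}$, the anchors' values $t_u$ are at least $e^{-L/(4d)}$ apart. The exceptional event contributes at most $Ce^{-cL}$ to $\Gamma$, so assume that they are separated in this way.

For a set $\omega$ of at most $d$ anchors, let $V_\omega g$ be the coefficient vector of the Lagrange polynomial taking the value $e^{-s-\alpha_u}g_u$ at $t_u$ for each $u\in\omega$. The map $V_\omega$ is linear, and $\|V_\omega\|\le Ce^{-s-3L/4}$. The anchors in $\omega$ lie exactly on the graph of the polynomial with coefficients $a+e^{-\beta}V_\omega g$.

Assign each factor of $F^v$ to a set $\omega$ that contains its anchors and has one anchor from each pair. Such a set has at most $r\le d$ elements. We get

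$$F^v=\prod_\omega F_\omega\big(a+e^{-\beta}V_\omega g\big), \tag{7}$$

with at most $2^d$ functions $F_\omega$, which are bounded by $1$ and do not depend on $\beta$. If $2r\le d$, there are at most $d$ anchors in total, and we use instead a single set $\omega$ containing all of them.

Put $\rho=e^{-s-L/2}$, and replace $a$ in (7) by $a+\rho U$, with $U$ independent and uniform in $[0,1)^d$. This changes $\Gamma$ by at most $C\sqrt n\,e^{-L/2}$. Condition on $a$, and let $\widetilde F_\omega$ be the periodic extension of $U\mapsto F_\omega(a+\rho U)$. Then

$$F_\omega\big(a+\rho U+e^{-\beta}V_\omega g\big)=\widetilde F_\omega\big(U+e^{-\beta}V_\omega g/\rho\big),$$

unless the last argument leaves the unit cube. Given $g$, this has probability at most $Ce^{-L/4}\|g\|$.

Consequently, up to an error of $Cne^{-cL}$, the quantity $\Gamma(s,\beta)$ is a mixture of expressions

$$\mathbf E_g\,\psi(g_{v'})\psi(g_{v''})\,\Phi(e^{-\beta}g),$$

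with $\Phi$ as in Claim 1, $N\le2^d$ and $p\le2d$. The mixing measure does not depend on $\beta$, so Claim 1 gives the first bound. When there is a single set $\omega$, the function $\Phi$ is constant and each such expression vanishes. This gives the second bound.

**Claim 3.** For each level $i$ there is $c_i\in(0,1/2]$, depending only on $d$, such that every system of level $i$ satisfies the following.

1. Suppose that $r\le d$ and $\theta_u=\theta+\alpha_u$, where $\theta$ is uniform in $[J,2J]$ and the $\alpha_u$ are fixed with $|\alpha_u|\le J^{c_i}$. Then $\mathbf E_\theta\,\mathrm{bias}(F,v,\psi)\le CnJ^{-c_i}$.
2. Suppose that $2r\le d$ and all scales lie in $[2^{-i}J,2J]$. Then $\mathrm{bias}(F,v,\psi)\le Cne^{-c_iJ}$.

*Proof of Claim 3.* We use downward induction on $i$. The bias vanishes at level $r$. Since it is always bounded, we may assume that $J$ exceeds any constant depending on $d$.

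For part 1, put $L=J^{c_{i+1}/2}$, so that $3L\le J^{c_{i+1}}$. We will take $c_i\le c_{i+1}/2$, so that $|\alpha_u|\le L$.

Fix $\beta\in[0,L]$. Move the scales of the free vertices of $F^v$, one at a time, to $\theta-2L-\beta$. Each scale travels a distance of at most $4L$, and all scales stay within $3L$ of $\theta$. By (3) and the induction hypothesis, $\mathbf E_\theta\Gamma$ changes by at most

$$n\cdot4L\cdot2CnJ^{-c_{i+1}}\le Cn^2/L .$$

The free vertices now have scale $s=\theta-2L-\beta\ge0$. Each anchor $u$ has scale $s+(2L+\alpha_u)+\beta$, with $2L+\alpha_u\ge L$. This is the situation of Claim 2.

The law of $s$ is within $L/J$, in total variation, of the law of $\theta-2L$, which does not depend on $\beta$. We replace the former by the latter, average over $\beta$, and apply Claim 2 for each fixed $s$. By (2),

$$\big(\mathbf E_\theta\,\mathrm{bias}(F,v,\psi)\big)^2\le \frac{Cn^2}{L}+\frac{4L}{J}+CnL^{-c}.$$

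This proves part 1 for a small enough $c_i$.

For part 2, put $s=L=2^{-i-1}J$, and move the scales of all free vertices of $F^v$ to $s$. The induction hypothesis applies throughout, and every anchor has scale at least $s+L$. Equations (2) and (3) and Claim 2 give

$$\mathrm{bias}(F,v,\psi)^2\le Cn^2Je^{-c_{i+1}J}+Cne^{-cL},$$

which proves part 2.

**End of the proof.** Let $\lambda=2^{\lfloor B/2\rfloor}$. For $x$ as in (1), let $\hat x$ be a point of $\mathcal X_B$ nearest to $\lambda x$. Let $D$ be the law of $(\hat x,h_a(\hat x/\lambda))$. It is realizable by $\mathcal H_d$.

The new label can differ from $y$ only if $|z|>\lambda$ or $e^{-\theta}|g|\le(1+\|a\|_1)/\lambda$. Averaged over $a$ and $\theta$, this has probability at most $Ce^{2J}/\lambda\le Ce^{-cB}$. It therefore suffices to bound the correlation of the tree's prediction with $y$.

Fix the tree drawn from the prior. Before each query node, insert at most $l$ message nodes that announce the labels of its compression sequence. Query nodes then depend only on inputs, and there are at most $2^{rq}$ leaves. We regard rounding as part of each node. Message nodes are then functions of $a$, $\theta$ and the unrounded training sequence $S$.

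The indicator of reaching a given leaf is a product $M\cdot F$. Here $M\in\{0,1\}$ does not depend on the test example, and $F$ is a system of level $0$ on the test point and at most $lq$ training points. Put $n=lq+1$, and let $v$ be the test vertex.

We pass from the density in (1) to the normal density. For the test point, the label times the density ratio is $\sqrt{\pi/2}\,H_1(g)$. For each training point, the density ratio has second moment $\pi/2$. By the Cauchy–Schwarz inequality,

$$\mathop{\mathbf E}_{a,S}\Big|\mathop{\mathbf E}_{(x,y)}yF\Big|\le(\pi/2)^{n/2}\,\mathrm{bias}(F,v,H_1),$$

where all scales equal $\theta$.

Average over $\theta$, apply Claim 3, and sum over the leaves. The expected correlation of the prediction with $y$ is at most $C^qB^{-c}$ if $r\le d$, and at most $C^qe^{-cB}$ if $2r\le d$. The probability of a mistake is half of one minus this correlation, which proves the theorem. □

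### 2.2. Pairwise Similarities and Their Majority Votes

We now turn to real-valued similarities of two arguments. With exact arithmetic, the ordinary inner product suffices to learn half-spaces. The next result shows that no choice of similarity does so robustly.

**Corollary 6.** *Let $k:\mathbb Z^d\times\mathbb Z^d\to[-1,1]$ and $m$ be arbitrary.*

1. *Let $d=2$. Suppose that, for each vector of training labels, the probability that a learner predicts $+1$ is a continuous function of the similarity matrix in $[-1,1]^{(m+1)^2}$. Then its worst-case risk on $\mathcal H_2$ is at least $1/2$.*
2. *Let $d=2$. For any $\gamma,\varepsilon>0$, there is a realizable $D$ such that*
$$\mathop{\mathbf E}_{S\sim D^m}\ \inf_{\|\mathbf w\|_1\le1}\ \Pr_{(x,y)\sim D}\Big(y\Big[w_0+\sum_{i=1}^mw_ik(x_i,x)\Big]\le\gamma\Big)\ \ge\ \frac12-\varepsilon .$$
3. *Let $d=3$. Any predictor that depends only on $S$ and on the ordering of the exact values $k(x_1,x),\dots,k(x_m,x)$ has worst-case risk at least $1/2$. For $d=4$, the same holds if it is given the ordering of all entries of the similarity matrix.*

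*Proof.* For part 1, uniform continuity shows that rounding $k$ to enough bits changes the expected risk by an arbitrarily small amount, uniformly in $D$. Theorem 2 then applies.

For part 2, let an sc-tree read each $k(x_i,x)$ to within $\gamma$. Its last message node knows $D$, chooses a nearly optimal $\mathbf w$, and evaluates the vote on the rounded values. This prediction is correct whenever the exact margin exceeds $\gamma$. The depth does not depend on $B$, so we may apply Theorem 5 with $B$ large.

For part 3, the comparison $k(x_i,x)>k(x_j,x)$ is an sc-classifier of compression size two. A comparison of any two entries, at least one of which involves $x$, has compression size at most three. There are finitely many comparisons, and Theorem 5 applies again. □

Part 1 covers every learner that observes the similarities with independent Gaussian noise of any fixed positive variance. Part 2 covers the classifiers returned by both algorithms of Germain et al. (2011), even with weights chosen in hindsight. Part 3 covers all nearest-neighbor rules based on ranks.

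Theorem 5 also gives bounds on finite domains.

**Corollary 7.** *A learner that uses only a pairwise similarity of precision $b$, and has worst-case risk at most $1/4$ for $\mathcal H_4$ on $\mathcal X_B$, needs $(m+1)b=\Omega(B)$. For any fixed $l$, an sc-tree of compression size $l$ with worst-case risk at most $1/4$ for half-spaces on $\{0,1\}^n$ has depth $\Omega(n)$.*

*Proof.* The first statement follows from Remark 4 and Theorem 5. For the second, take $d=2l+2$ and $B=\lfloor n/d\rfloor-2$. Write each coordinate of a point of $\mathcal X_B$, increased by $2^B$, in binary. The coordinates are affine functions of these bits, so every member of $\mathcal H_d$ becomes a half-space on the cube. □

### 2.3. Learning Algorithms That Match the Bounds

We use the following result of Haussler et al. (1994). Let $E\subseteq\{-1,+1\}^{m+1}$ have VC dimension at most $d$, and join two elements of $E$ when they differ in exactly one coordinate. This graph has an orientation in which every out-degree is at most $d$.

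*Proof of Theorem 1.* Every tuple of $d+1$ inputs has a labeling that no member of $\mathcal H$ realizes. Let $k$ return such a labeling.

The learner puts the $m+1$ inputs in uniformly random order. Let $E$ be the set of labelings that differ from the value of $k$ on every increasing tuple of $d+1$ positions. This set is determined by the similarities, contains the true labeling, and has VC dimension at most $d$.

The learner orients the graph on $E$ as above, by a rule that depends only on $E$. If one element of $E$ agrees with the training labels, the learner follows it. If two do, it follows the head of the edge joining them.

Given the reordered examples, the position of the test example is uniform. A mistake requires an edge leaving the true labeling in that position, and this has probability at most $d/(m+1)$. □

Let $q_l(B)$ be the least depth of an sc-tree of compression size $l$ that, for some $m$, has worst-case risk at most $1/4$ for $\mathcal H_d$ on $\mathcal X_B$.

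**Theorem 8.** *For any fixed $d$, as $B\to\infty$,*

$$q_l(B)=\begin{cases}\Theta(1)&\text{if } l\ge d,\\ \Theta(\log B)&\text{if } l=d-1,\\ \Theta(B)&\text{if } l\le d/2-1.\end{cases}$$

*Proof.* The nonconstant lower bounds follow from Theorem 5. For the upper bounds, take $m=8d$, so that the learner of Theorem 1 has risk at most $1/8$.

If $l\ge d$, Remark 4 gives constant depth. For any $l$, a tree can read all $O(B)$ bits of $x$ with empty compression sequences and then run that learner. It remains to treat $l=d-1$.

Given $d+1$ inputs, form the square matrix with rows $(\varphi_j,x_j^d)$, where $\varphi_j=(1,x_j^1,\dots,x_j^{d-1})$. We first show that the signs of its minors, with zero counted as a separate sign, determine an unrealizable labeling.

These signs identify a minimal linearly dependent set $\{\varphi_j:j\in T\}$, and $|T|-1$ columns on which it has rank $|T|-1$. The corresponding cofactors $\mu_j$ are nonzero and satisfy $\sum_{j\in T}\mu_j\varphi_j=0$. The number $\sigma=\sum_{j\in T}\mu_jx_j^d$ is also a minor, up to a known sign. Negate $\mu$ if necessary, so that $\sigma\le0$.

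Since $\sum_j\mu_j=0$, some $\mu_j$ is positive. If $h_a(x_j)=\mathrm{sgn}(\mu_j)$ for all $j\in T$, then

$$\sigma=\sum_{j\in T}\mu_j\big(x_j^d-\langle a,\varphi_j\rangle\big)>0,$$

a contradiction. The signs of the minors thus supply a similarity as in Theorem 1.

A proper minor involves at most $d$ inputs, so its sign can be queried directly. The only remaining quantities that depend on $x$ are the determinants $f(x)$ formed by $x$ and $d$ training inputs.

Take $d-1$ of these inputs as a compression sequence. If they are affinely dependent, then $f=0$. Otherwise, the affine functions vanishing on them form a two-dimensional space, with a basis $f_1,f_2$ determined by the compression sequence. Hence $f=\alpha_1f_1+\alpha_2f_2$, and the message nodes know $\alpha_1,\alpha_2$.

The tree queries the signs of $f_1(x)$ and $f_2(x)$. Unless these already determine the sign of $f(x)$, it must compare $f_1(x)/f_2(x)$ with $-\alpha_2/\alpha_1$. The ratio belongs to a list of at most $|\mathcal X_B|$ numbers, known to both kinds of nodes. Passing to ranks in this list reduces the task to two comparisons of $O(B)$-bit integers.

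With shared randomness, two parties can compare such integers using $O(\log B)$ bits, with error probability at most $1/3$ (Nisan, 1993). Message nodes and query nodes play the two parties. The number of determinants depends only on $d$, so a constant number of repetitions makes the total failure probability at most $1/8$. The resulting tree has depth $O(\log B)$ and risk at most $1/4$. □

### 2.4. Scope of the Results

Theorems 1 and 2 determine the required arity exactly. The quantitative picture has one gap: for $d/2-1<l<d-1$, we prove only that $q_l(B)$ lies between $\Omega(\log B)$ and $O(B)$. For pairwise similarities, this concerns dimension three alone. The exponents in Theorem 5 decrease rapidly with $d$, and we have not optimized them. All our lower bounds are worst-case over distributions, and are compatible with the good performance of similarity methods on distributions that have a margin.

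## References

Ahmed, M., Cheung, T.-M., Hatami, H., and Sareen, K. Communication complexity and discrepancy of halfplanes. In *Symposium on Computational Geometry*, 2024.

Ashlagi, Y., Livni, R., Moran, S., and Waknine, T. Margin in abstract spaces. arXiv:2603.07221, 2026.

Babai, L., Nisan, N., and Szegedy, M. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45, 1992.

Balcan, M.-F., Blum, A., and Srebro, N. Improved guarantees for learning via similarity functions. In *Conference on Learning Theory*, 2008.

Balko, M., Kynčl, J., Langerman, S., and Pilz, A. Induced Ramsey-type results and binary predicates for point sets. *Electronic Journal of Combinatorics*, 24, 2017.

Ben-David, S., Eiron, N., and Simon, H. U. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

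Chen, Y., Garcia, E. K., Gupta, M. R., Rahimi, A., and Cazzanti, L. Similarity-based classification: Concepts and algorithms. *Journal of Machine Learning Research*, 10, 2009.

Durcik, P., Kovač, V., and Thiele, C. Power-type cancellation for the simplex Hilbert transform. *Journal d'Analyse Mathématique*, 139, 2019.

Feldman, V. and Ghazi, B. On the power of learning from $k$-wise queries. In *Innovations in Theoretical Computer Science*, 2017.

Germain, P., Lacoste, A., Laviolette, F., Marchand, M., and Shanian, S. A PAC-Bayes sample compression approach to kernel methods. In *International Conference on Machine Learning*, 2011.

Hatami, H., Hosseini, K., and Lovett, S. Sign rank vs discrepancy. In *Computational Complexity Conference*, 2020.

Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.

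Nisan, N. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, volume 1, 1993.

Tao, T. Cancellation for the multilinear Hilbert transform. *Collectanea Mathematica*, 67, 2016.

Viola, E. The communication complexity of addition. *Combinatorica*, 35, 2015.

Zorin-Kranich, P. Cancellation for the simplex Hilbert transform. *Mathematical Research Letters*, 24, 2017.
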